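# Playing Against the Clock: Exploiting the Noise Schedule of a DP-FTRL Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based private FTRL is often analyzed with padding, extra noise that gives every round's perturbation the same law. Padding plays no role in privacy. We ask whether it matters strategically: what can an optimizer gain in a repeated zero-sum game if he never sees the learner's play and knows only how much noise she uses in each round? For private Multiplicative Weights Update (MWU), we characterize his surplus for every schedule of noise variances, up to game-dependent constants and an additive start-up term. The characterization contains a new term that measures the oscillation of the schedule. For the binary tree, removing the padding lowers the noise and can nevertheless raise the surplus from $O(\sqrt T)$ to $\Theta(T/\sqrt{\log T})$. With the best step size, the unpadded $\epsilon$-private learner concedes $\widetilde\Theta(\sqrt T+T^{1/3}\epsilon^{-2/3})$, compared with $\widetilde O(\sqrt T+1/\epsilon)$ for the padded one. No other regularizer improves this rate, and the Euclidean regularizer concedes $\Omega(\sqrt{T/\epsilon})$.

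## 1 Introduction

The binary tree mechanism perturbs the sum of the first $t$ payoff vectors with one noise term for each 1 in the binary expansion of $t$. Its variance therefore rises and falls with time. Agarwal and Singh [2017] pad each release until all releases have the same number of noise terms, and obtain regret $O(\sqrt T)+\widetilde O(1/\epsilon)$. They present this step as a way to simplify the analysis. Su [2026] assumes the same padding to show that an alternating optimizer earns $\Omega(\eta T)$ above the game value against private MWU with step size $\eta$.

This paper asks what happens without that assumption. Our optimizer fixes his whole sequence in advance. The noise has mean zero and he never observes it, so he can use only the public variance profile $v_1,\dots,v_T$.

That information turns out to be valuable. Suppose he first tilts the learner's scores, so that she favors some actions. Noise pulls her expected strategy back toward uniform, and it pulls harder in noisier rounds. He bets against her favored actions in quiet rounds and takes the opposite position in noisy rounds. The two bets cancel in her scores, but he keeps a profit.

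To measure this profit, call $\theta_t=\sqrt{\eta^{-2}+v_t}$ the *temperature* of round $t$, and define

$$
\mathcal K(\theta)=\inf_{w\in(0,\infty)^T}\left\{\sum_{t=1}^T d(\theta_t,w_t)+\sum_{t=1}^{T-1}|w_{t+1}-w_t|\right\},\qquad d(\theta,w)=\frac{|\theta-w|}{\max\{\theta,w\}} .
$$

Our main result (Theorems 2 and 6) is that, under Su's condition on the game, the optimal surplus $S_T(A)$ against private MWU satisfies

$$
S_T(A)+\theta_{\max}\;\asymp\;\mathcal E(\theta):=\theta_{\max}+\sum_{t=1}^T\frac1{\theta_t}+\mathcal K(\theta). \tag{1}
$$

This holds for every profile and every $\eta\le1$. The first two terms of $\mathcal E$ are the familiar costs of regularization and movement. The third is the price of an oscillating schedule.

The upper bound follows by comparison with a learner who runs at temperatures $w_t$. The main difficulty is the lower bound. The problem defining $\mathcal K$ is not convex, and the optimizer must keep the scores at the scale of a temperature that may change much faster than he can move them. We construct his trajectory and a comparison sequence $w$ together, as a fixed point.

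We then evaluate (1) for the unpadded tree. With the best step size, the surplus has order

$$
\sqrt T+T^{1/3}\epsilon^{-2/3}(\log T)^{5/6}.
$$

Up to logarithms, privacy is thus free only for $\epsilon\ge T^{-1/4}$, whereas with padding it is free for $\epsilon\ge T^{-1/2}$. Finally, we show that changing the regularizer does not help, for this profile or any other.

### 1.1 Preliminaries

**Repeated Zero-Sum Matrix Games** Fix $A\in[-1,1]^{n\times m}$ with $m\ge2$. In round $t\in[T]$ the learner pays the optimizer $x_t^\top Ay_t$, where $x_t\in\Delta_n$ and $y_t\in\Delta_m$ are mixed strategies. We write $\mathrm{Val}(A)=\max_x\min_y x^\top Ay$ and $\mathrm{br}(x)=\arg\min_i(A^\top x)_i$.

**The Learner** Let $g_t=-A^\top x_t$ and $L_t=\sum_{s<t}g_s$. Given a continuous, strictly convex regularizer $h$ on $\Delta_m$, the DP-FTRL learner plays

$$
y_t=Q_h\big(\eta(L_t+Z_t)\big),\qquad Q_h(u)=\arg\max_{y\in\Delta_m}\{\langle u,y\rangle-h(y)\}.
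$$

Negative entropy gives $Q_h=\mathrm{softmax}$. We call this learner DP-MWU and assume $\eta\le1$ for her.

The coordinates of $Z_t$ are independent with law $\mathcal D_{v_t}$. Dependence across rounds is arbitrary. The laws come from one of two families, indexed by their variance.

- *Gaussian:* $\mathcal D_v=\mathcal N(0,v)$.
- *Laplace:* fix $\sigma>0$. For $v=\sigma^2(k+s)$ with integer $k\ge0$ and $0\le s<1$, $\mathcal D_v$ is the law of $\xi_1+\dots+\xi_k+\sqrt s\,\xi_{k+1}$, where the $\xi_i$ are independent centered Laplace variables of variance $\sigma^2$.

For a tree with $T=2^H$ and node variance $\sigma^2$, the *padded* profile is $v_t=\sigma^2H$. The *unpadded* profile is

$$
v_t=\sigma^2\sum_{i=0}^{H-1}\alpha_i\,\mathrm{bit}_i(t-1),\qquad \alpha_i\in[1/2,1]. \tag{2}
$$

The ordinary tree has $\alpha_i=1$. With Gaussian noise, the online estimator of Honaker [2015] has $\alpha_i=1/(2-2^{-i})$. With Laplace scale $2mH/\epsilon$, so that $\sigma\asymp H/\epsilon$, the ordinary tree is $\epsilon$-differentially private with or without padding.

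**The Optimizer** The optimizer knows $A$, the update rule and the profile. He is oblivious, and his optimal surplus is

$$
S_T(A)=\max_{x_1,\dots,x_T}\ \mathbb E\sum_{t=1}^T x_t^\top Ay_t-T\,\mathrm{Val}(A)\ \ge 0 .
$$

Drawing the sequence at random in advance cannot improve on this maximum.

Unless stated otherwise, positive constants $c,C$, including those hidden in $\asymp$, depend only on the game. They never depend on $T$, $\eta$, $\sigma$, $h$ or the profile. We write $\theta_{\min},\theta_{\max}$ for the extreme temperatures. Clipping $w$ to $[\theta_{\min},\theta_{\max}]$ increases neither sum in $\mathcal K$, so we always take $w$ in this range.

## 2 Related Work

Assos et al. [2024] introduced the alternating strategy against MWU, and Su and Vlatakis-Gkaragkounis [2026a] extended it to other regularizers. Su [2026] proves the $\Omega(\eta T)$ bound for padded DP-MWU when $\eta$ is small relative to the inverse noise scale.

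The closest work is Su and Vlatakis-Gkaragkounis [2026b], who allow general score noise and nonincreasing step sizes. Under suitable conditions, they obtain surplus

$$
\Omega(1/\eta_T)\qquad\text{and}\qquad\Omega\Big(\sum_t\eta_t\Big).
$$

These bounds are counterparts of the first two terms in (1). In their analysis, a change in the noise law between consecutive rounds is an error to be controlled. We show that it is a separate source of surplus, which can exceed both terms by a polynomial factor, and we determine its size.

The tree mechanism is due to Dwork et al. [2010] and Chan et al. [2011]. Kairouz et al. [2021] analyze Euclidean DP-FTRL with an unpadded Gaussian tree and obtain regret $\widetilde O(\sqrt{T/\epsilon})$ in fixed dimension. Proposition 10 shows that this dependence is unavoidable for the unpadded Euclidean learner, even with linear losses and an oblivious opponent. Andersson and Pagh [2023] point out the uneven variance of the tree and design a counter with constant variance. We know of no earlier lower bound on regret or surplus caused by this unevenness.

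Several of our tools are borrowed. The upper bound uses smoothed potentials as in Abernethy et al. [2014]. The functional $\mathcal K$ is a nonconvex variant of the $L^1$–total variation functional [Chan and Esedoğlu, 2005], and Lemma 3 is modeled on the optimality conditions of that problem. The exchange argument in Lemma 5 comes from ranking and selection [Eaton, 1967].

## 3 Results

### 3.1 Upper Bound

Fix $\eta$. For $\theta\ge1/\eta$, let $N\in\mathbb R^m$ have independent coordinates $N_i=Z_i+\gamma_i/\eta$. Here $Z_i\sim\mathcal D_{\theta^2-\eta^{-2}}$, and $\gamma_i$ is an independent standard Gumbel variable. Define

$$
\Phi_\theta(L)=\mathbb E\max_i(L_i+N_i),\qquad P_\theta=\nabla\Phi_\theta .
$$

Then $P_\theta(L)$ is the law of the maximizing index. By the Gumbel-max identity it equals $\mathbb E\,\mathrm{softmax}(\eta(L+Z))$, so DP-MWU has $\mathbb E y_t=P_{\theta_t}(L_t)$. We first collect the facts about the noise that we need.

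**Lemma 1.** *Both noise families satisfy the following, with absolute constants.*

*(a) For $v\le v'$, the law $\mathcal D_{v'}$ is obtained from $\mathcal D_v$ by adding an independent symmetric variable $\xi$ with $\mathbb E\xi^2=v'-v$ and $\mathbb E\xi^4\le9v'(v'-v)$.*

*(b) For $v>0$, the density of $\mathcal D_v$ is symmetric and log-concave. For $j=1,2$, its $j$th distributional derivative has total variation norm at most $Cv^{-j/2}$.*

*(c) The variable $N_i/\theta$ has second moment at most $2$ and a smooth log-concave density $\rho=e^{-V}$. On each bounded interval, $\rho$ is at least a positive constant depending only on the interval. Moreover, $V'(M)-V'(-M)\ge2/M$ for an absolute constant $M$.*

*Proof.* (a) The Gaussian case is immediate. For Laplace scale $\lambda$ and $0\le s<s'\le1$,

$$
\frac{1+s\lambda^2\omega^2}{1+s'\lambda^2\omega^2}=\frac s{s'}+\Big(1-\frac s{s'}\Big)\frac1{1+s'\lambda^2\omega^2}
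$$

is the characteristic function of a symmetric law. Summing such increments gives $\xi$. The fourth cumulant of $\mathcal D_v$ is $3\sigma^4(k+s^2)$. It is continuous in $v$, with derivative $6\sigma^2s\le6v$. Hence $\mathbb E\xi^4\le3(v'-v)^2+6v'(v'-v)$.

(b) Convolution preserves log-concavity. A log-concave density of variance $v$ is unimodal and bounded by $v^{-1/2}$, which settles $j=1$.

For $j=2$, in the Gaussian case or when $k\ge2$, write the density as a convolution of two log-concave densities of variance at least $v/4$ and differentiate each once. When $k\le1$, there is a Laplace factor $p$ of variance $2\lambda_0^2\ge v/2$, and $p''=(p-\delta_0)/\lambda_0^2$.

(c) The Gumbel density is smooth and log-concave, and $\mathbb E\gamma_i^2<2$. This gives the first sentence.

A Laplace variable is a Gaussian with exponentially distributed variance. So $\mathcal D_v$ is a mixture of centered Gaussians whose variance $W$ has $\mathbb EW=v$ and $\mathbb EW^2\le2v^2$. The Paley–Zygmund and Markov inequalities give $\mathbb P(v/2\le W\le16v)\ge1/16$.

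Either $v\ge\theta^2/2$ or $\eta^{-2}\ge\theta^2/2$. Thus one of $Z_i/\theta$ and $\gamma_i/(\eta\theta)$ has a density uniformly bounded below on each bounded interval. The other lies in $[-2,2]$ with probability at least $1/2$. This gives the lower bound on $\rho$.

Finally, choose an absolute constant $M\ge e/\rho(0)$. Since $\int\rho=1$, each of $[0,M]$ and $[-M,0]$ contains a point where $V\ge V(0)+1$. Convexity gives $V'(M)\ge1/M$ and $V'(-M)\le-1/M$. □

**Theorem 2.** *For every profile, DP-MWU has expected regret at most $C\,\mathcal E(\theta)$ against every fixed optimizer sequence, where $C$ depends only on $m$. In particular, $S_T(A)\le C\,\mathcal E(\theta)$.*

*Proof.* We first claim that

$$
\|D^jP_\theta\|_\infty\le C\theta^{-j},\qquad j=1,2. \tag{3}
$$

If $\eta^{-2}\ge\theta^2/2$, differentiate the softmax. Otherwise, differentiate the noise density and use Lemma 1(b).

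By Lemma 1(a), $\Phi_{\theta'}(L)=\mathbb E\,\Phi_\theta(L+\xi)$ for $\theta'\ge\theta$, where $\xi$ has independent centered coordinates of variance $\theta'^2-\theta^2$. For $\theta'\le2\theta$, Taylor's theorem and (3) give

$$
|\Phi_{\theta'}(L)-\Phi_\theta(L)|\le C|\theta'-\theta|,\qquad\|P_{\theta'}(L)-P_\theta(L)\|_1\le C\,d(\theta,\theta'). \tag{4}
$$

For $\theta'>2\theta$, the first inequality follows by subdividing $[\theta,\theta']$, and the second is trivial.

Now fix $w\in[\theta_{\min},\theta_{\max}]^T$. By (3) and (4),

$$
\langle g_t,P_{\theta_t}(L_t)\rangle\ge\Phi_{w_t}(L_{t+1})-\Phi_{w_t}(L_t)-\frac C{w_t}-C\,d(\theta_t,w_t).
$$

All temperatures are at least $1$, so $1/w_t\le1/\theta_t+d(\theta_t,w_t)$. Also $\Phi_{w_T}(L)\ge\max_iL_i$ and $\Phi_{w_1}(0)\le C\theta_{\max}$. Summing over $t$, and using (4) whenever $w$ changes, we get

$$
\max_iL_{T+1,i}-\sum_t\langle g_t,\mathbb Ey_t\rangle\le C\Big(\theta_{\max}+\sum_t\frac1{\theta_t}+\sum_td(\theta_t,w_t)+\sum_{t<T}|w_{t+1}-w_t|\Big).
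$$

Taking the infimum over $w$ bounds the regret. The surplus bound follows from $\max_iL_{T+1,i}\ge-T\,\mathrm{Val}(A)$. □

### 3.2 Lower Bound

We use the same condition on the game as Su [2026].

**Assumption 1.** *There are a max-min strategy $x^\star$ and strategies $x',x''\in\Delta_n$ with midpoint $x^\star$ such that $a:=A^\top(x'-x^\star)$ is not constant on $J:=\mathrm{br}(x^\star)$.*

Since $x'-x^\star=(x'-x'')/2$, we have $\|a\|_\infty\le1$. The optimizer will play $x^\star+u_t(x'-x^\star)$ with $|u_t|\le1$. He therefore controls a scalar position $z_t=\sum_{s<t}u_s$, which moves at speed at most one. The next lemma supplies his trajectory.

**Lemma 3.** *Let $\theta_1,\dots,\theta_T>0$, and read time indices modulo $T$. There are $w_t\in[\theta_{\min},\theta_{\max}]$ and $z_t\in\mathbb R$ such that, with $u_t=z_{t+1}-z_t$, the following hold for every $t$.*

*(a) $|u_t|\le1$, and $u_t=\mathrm{sign}(\theta_t-w_t)$ whenever $\theta_t\ne w_t$.*

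*(b) $2w_t\le z_{t+1}\le3w_t$.*

*(c) $z_{t+1}=2w_t$ if $w_{t+1}>w_t$, and $z_{t+1}=3w_t$ if $w_{t+1}<w_t$.*

*Proof.* Let $\mathcal I=[\theta_{\min}/2,\,2\theta_{\max}]$. For $(w,\mu)\in\mathcal I^T\times[2,3]^T$, put $z_{t+1}=\mu_tw_t$ and $u_t=z_{t+1}-z_t$. Map $(w,\mu)$ to the set of all $(w',\mu')$ with

$$
w'_t\in\arg\min_{\omega\in\mathcal I}\{|\theta_t-\omega|+u_t\omega\},\qquad\mu'_t\in\arg\min_{\nu\in[2,3]}\nu\,(w_{t+1}-w_t).
$$

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, and every fixed point satisfies (b) and (c).

Suppose that $W=\max_tw_t>\theta_{\max}$. Whenever $w_t=W$, the first objective has slope $1+u_t$ just to the left of $W$, so $u_t\le-1$. Take a maximal cyclic run $r,\dots,t$ on which $w=W$. If the run is the whole cycle, its increments sum to $0$. Otherwise, by (c), they sum to $z_{t+1}-z_r=3W-2w_{r-1}>0$. Both cases are contradictions.

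Similarly, if $W=\min_tw_t<\theta_{\min}$, then $u_t\ge1$ whenever $w_t=W$. The increments over a maximal run sum to $0$ or to $2W-3w_{r-1}<0$, which is again impossible.

Hence each $w_t$ lies in $[\theta_{\min},\theta_{\max}]$ and is an interior minimizer. Its first-order condition is (a). □

We now turn this trajectory into a profit. In the next statement, $uf_\theta(z)$ is the gain from making a move $u$ at position $z$ and temperature $\theta$.

**Proposition 4.** *Let $\theta_{\min}\ge1$, $b\in(0,1]$ and $c_0>0$. For $\theta\in[\theta_{\min},\theta_{\max}]$, let $f_\theta:\mathbb R\to[-1,1]$ be nonincreasing. Suppose that for all $\theta\le\theta'$ in this range:*

- *(P1) $f_{\theta'}(z)\ge f_\theta(z)$ for $0\le z\le b\theta_{\max}$;*
- *(P2) $f_{\theta'}(z)-f_\theta(z)\ge c_0\,z(\theta'-\theta)/\theta^2$ for $0\le z\le b\theta$, provided $\theta'\le2\theta$;*
- *(P3) $f_\theta(-b)-f_\theta(b)\ge c_0/\theta$.*

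*Then there is a path with $z_1=0$, $|z_t|\le\theta_{\max}$ and $u_t=z_{t+1}-z_t\in[-1,1]$ such that*

$$
\sum_{t=1}^Tu_tf_{\theta_t}(z_t)\ge c\,\mathcal E(\theta)-C\theta_{\max},
$$

*where $c,C$ depend only on $b,c_0$.*

*Proof.* We construct one path that earns a multiple of $\mathcal K(\theta)$ and another that earns a multiple of $\sum_t1/\theta_t$, each up to $O(\theta_{\max})$. The better of the two proves the claim.

For the first path, apply Lemma 3 and multiply $z$ and $u$ by $\kappa=b/8$. Since $w_t\ge1$, we have $\kappa w_t\le z_t\le4\kappa w_t$. Write

$$
\sum_tu_tf_{\theta_t}(z_t)=\sum_tu_t\big(f_{\theta_t}(z_t)-f_{w_t}(z_t)\big)+\sum_tu_tf_{w_t}(z_t). \tag{5}
$$

If $\theta_t>w_t$, then $u_t=\kappa$, and we apply (P2) to the temperatures $w_t$ and $\min\{\theta_t,2w_t\}$. If $\theta_t<w_t$, then $u_t=-\kappa$, and we apply (P2) to $\max\{\theta_t,w_t/2\}$ and $w_t$. In either case $z_t$ is between $\kappa$ and $8\kappa=b$ times the smaller of the two temperatures. Together with (P1), this gives

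$$
u_t\big(f_{\theta_t}(z_t)-f_{w_t}(z_t)\big)\ge c_0\kappa^2\,d(\theta_t,w_t). \tag{6}
$$

For the last sum in (5), let $\phi_w(z)=\int_0^zf_w$. This function is concave and the path is cyclic, so

$$
\sum_tu_tf_{w_t}(z_t)\ge\sum_t\big(\phi_{w_t}(z_{t+1})-\phi_{w_t}(z_t)\big)=\sum_t\big(\phi_{w_t}(z_{t+1})-\phi_{w_{t+1}}(z_{t+1})\big). \tag{7}
$$

Partition $[\theta_{\min},\theta_{\max}]$ into cells $[\ell,\ell']$ with $\ell'\le2\ell$, so that every $w_t$ is an endpoint. Split each term on the right of (7) over the cells crossed between $w_t$ and $w_{t+1}$.

Fix a cell and put $\Gamma=\phi_{\ell'}-\phi_\ell$. By (P1), $\Gamma$ is nondecreasing on $[0,b\theta_{\max}]$. By Lemma 3(c), an upward crossing contributes $-\Gamma(2\kappa w_t)\ge-\Gamma(2\kappa\ell)$. A downward crossing contributes $\Gamma(3\kappa w_t)\ge\Gamma(3\kappa\ell)$. The cycle crosses the cell equally often in both directions, and (P2) gives

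$$
\Gamma(3\kappa\ell)-\Gamma(2\kappa\ell)=\int_{2\kappa\ell}^{3\kappa\ell}(f_{\ell'}-f_\ell)\ge2c_0\kappa^2(\ell'-\ell).
$$

Thus (7) is at least $c_0\kappa^2\sum_t|w_{t+1}-w_t|$. Adding (6) shows that (5) is at least $c_0\kappa^2\mathcal K(\theta)$.

To start at zero, replace $z_t$ by $\min\{t-1,z_t\}$ for $1\le t\le T+1$. The new path has speed at most one. At most $\theta_{\max}+1$ summands change, each by at most $2$.

For the second path, move $0\to\pm b\to0$ in rounds $t,t+1$, with a uniformly random sign. By (P3), the expected gain is

$$
\frac b2\big(f_{\theta_{t+1}}(-b)-f_{\theta_{t+1}}(b)\big)\ge\frac{bc_0}{2\theta_{t+1}}.
$$

Do this either for all odd $t<T$ or for all even $t<T$. One of the two choices earns at least $\frac{bc_0}4\big(\sum_t1/\theta_t-1\big)$. □

It remains to check that the learner's expected response has these properties.

**Lemma 5.** *Under Assumption 1, let $f_\theta(z)=\mathbb E\,a_I$, where $I=\arg\max_{i\in J}(N_i-za_i)$ and $N$ has temperature $\theta$. Then $f_\theta$ satisfies the hypotheses of Proposition 4 with $b=1/2$ and with $c_0$ depending only on $a$ and $J$.*

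*Proof.* Fix $\theta$, and measure scores, positions and temperatures in units of $\theta$. Then $N_i$ has the density $\rho=e^{-V}$ from Lemma 1(c). Let $F$ be its distribution function. All action indices below range over $J$. Differentiating the law of the maximizer gives

$$
-f_\theta'(z)=\sum_{i<j}(a_i-a_j)^2\int\rho(r+za_i)\rho(r+za_j)\prod_{l\ne i,j}F(r+za_l)\,dr .
$$

This is nonnegative. By Lemma 1(c), it is at least a positive constant when $|z|\le1/2$. Returning to the original units proves monotonicity and (P3).

Now let $z\ge0$. Pass to temperature $\theta'$ by adding a vector $\xi$ of independent increments from Lemma 1(a), and let $I'$ be the new maximizer. Then

$$
f_{\theta'}(z)-f_\theta(z)=\sum_{i,j:\,a_i>a_j}(a_i-a_j)B_{ij},
$$

where

$$
B_{ij}=\mathbb P(I=j,I'=i)-\mathbb P(I=i,I'=j).
$$

Let $q_i(\zeta)=\mathbb P(\arg\max(\zeta+\xi)=i)$, and let $\mathcal R_j$ be the set of score vectors whose largest coordinate is $j$. In the integral for the second probability, exchange coordinates $i$ and $j$. With $r=\zeta_i+za_i$, $s=\zeta_j-\zeta_i\ge0$ and $\tau=z(a_i-a_j)\ge0$, this gives

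$$
B_{ij}=\int_{\mathcal R_j}q_i(\zeta)\big[\rho(r)\rho(r+s-\tau)-\rho(r+s)\rho(r-\tau)\big]\prod_{l\ne i,j}\rho(\zeta_l+za_l)\,d\zeta .
$$

The bracket equals $\rho(r+s)\rho(r-\tau)(e^D-1)$, where

$$
D=\int_0^s\!\!\int_0^\tau V''(r+\alpha-\beta)\,d\beta\,d\alpha\ge0 .
$$

Hence $B_{ij}\ge0$, which proves (P1).

For (P2), we have $z\le1/2$ and $\theta'\le2$ in our units, so $\tau\le1$. Restrict the integral to

$$
|r|\le M+1,\qquad0\le s\le1,\qquad\zeta_l\le-M-2\quad(l\ne i,j).
$$

This region lies in $\mathcal R_j$. On it, $\rho(r+s)\rho(r-\tau)$ is bounded below, and each integral over $\zeta_l$ is at least a positive constant. Coordinate $i$ wins if $\xi_i>s$ and all other increments are nonpositive, so $q_i(\zeta)\ge2^{-m}\mathbb P(|\xi_i|>s)$. Moreover,

$$
\int_{-M-1}^{M+1}D\,dr\ge s\tau\big(V'(M)-V'(-M)\big)\ge\frac{2s\tau}M .
$$

Using $e^D-1\ge D$, we obtain

$$
B_{ij}\ge c\tau\int_0^1s\,\mathbb P(|\xi_i|>s)\,ds=\frac{c\tau}2\,\mathbb E\min\{\xi_i^2,1\}.
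$$

Lemma 1(a) gives $\mathbb E\xi_i^4\le36\,\mathbb E\xi_i^2$. So at least half of $\mathbb E\xi_i^2$ comes from the event $\xi_i^2\le72$, and

$$
\mathbb E\min\{\xi_i^2,1\}\ge\frac{\mathbb E\xi_i^2}{144}\ge\frac{\theta'-1}{144}.
$$

At least one pair has $a_i>a_j$. Returning to the original units gives (P2). □

**Theorem 6.** *Under Assumption 1, for every profile and every $\eta\le1$, the surplus against DP-MWU satisfies*

$$
S_T(A)\ge c\,\mathcal E(\theta)-C\theta_{\max}.
$$

*Together with Theorem 2, this proves (1).*

*Proof.* Take the path given by Proposition 4 and Lemma 5, and play $x_t=x^\star+u_t(x'-x^\star)$. This strategy lies on the segment between $x''$ and $x'$. We have $L_t=-(t-1)A^\top x^\star-z_ta$. Since $x^\star$ is max-min,

$$
\mathbb E\,x_t^\top Ay_t\ge\mathrm{Val}(A)+u_t\langle a,P_{\theta_t}(L_t)\rangle .
$$

The vector $A^\top x^\star$ is constant on $J$. Therefore $\langle a,P_{\theta_t}(L_t)\rangle$ differs from $f_{\theta_t}(z_t)$ by at most twice the probability that the maximizer of $L_t+N$ lies outside $J$.

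If $J=[m]$, that probability is zero. Otherwise, let $\delta=\min_{i\notin J}(A^\top x^\star)_i-\mathrm{Val}(A)>0$. The event requires $2\|N\|_\infty+2\theta_{\max}\ge\delta(t-1)$. By Lemma 1(c) and Markov's inequality, it has probability at most $\min\{1,C\theta_{\max}^2/(t-1)^2\}$. These probabilities sum to $O(\theta_{\max})$, and Proposition 4 completes the proof. □

**Remark 1.** *The additive $\theta_{\max}$ in (1) is necessary. In rock-paper-scissors, letting $\eta\to0$ makes the learner uniform, so the surplus tends to zero while $\theta_{\max}\to\infty$.*

**Remark 2.** *Every monotone profile has $\mathcal K(\theta)\le\theta_{\max}$, by taking $w=\theta$. Thus the smooth binary mechanism of Andersson and Pagh [2023] needs no padding. Neither does a Gaussian counter whose noise is a lower-triangular Toeplitz transform of independent, identically distributed variables, since its variance is nondecreasing.*

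**Remark 3.** *Equation (1) also holds for noiseless MWU, $y_t=\mathrm{softmax}(\eta_tL_t)$, with arbitrary step sizes $\eta_t\le1$ and $\theta_t=1/\eta_t$. Take $N_i=\theta\gamma_i$. Then (3) is immediate, and (4) follows from $|\partial_\theta\Phi_\theta|\le1+\log m$ and $\theta\|\partial_\theta P_\theta\|_1\le2\log m$. Properties (P1)–(P3) follow from $f_\theta(z)=f_1(z/\theta)$ and $f_1'<0$. The remaining arguments are unchanged.*

### 3.3 The Binary Tree Without Padding

**Proposition 7.** *For the profile (2), if $2\le\theta_{\max}\le T$, then*

$$
\mathcal E(\theta)\asymp\theta_{\max}+\frac T{\theta_{\max}}+\frac{T\sigma^2\sqrt{\log\theta_{\max}}}{\theta_{\max}^2},\qquad\theta_{\max}^2\asymp\eta^{-2}+\sigma^2H .
$$

*For the padded profile, the same formula holds without the last term.*

*Proof.* The padded case and the formula for $\theta_{\max}$ are immediate. For (2), let expectations refer to a uniformly random round, so that the bits are independent and fair. We use the bound $\mathbb E[1/(B+1)]\le2/(j+1)$ for $B\sim\mathrm{Bin}(j,1/2)$.

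If $t\ge2$ and $t-1$ has $B$ ones, then $v_t\ge\sigma^2(B+1)/4$. By Jensen's inequality,

$$
\frac T{\theta_{\max}}\le\sum_t\frac1{\theta_t}\le1+CT\min\Big\{\eta,\frac1{\sigma\sqrt H}\Big\}\le\frac{CT}{\theta_{\max}} .
$$

It remains to estimate $\mathcal K$. Let $k=\lfloor\log_2\theta_{\max}\rfloor$, and cut time into blocks of length $2^k$. Write $v_t=\sigma^2(U_t+W_t)$, where $U_t$ comes from the lowest $k$ bits and $W_t$ from the others. The variable $U$ is independent of $W$ and symmetric about its mean. Khintchine's inequality gives $\mathbb E|U-\mathbb EU|\asymp\sqrt k$.

For the upper bound, choose $w_t^2=\eta^{-2}+\sigma^2(W_t+\mathbb EU)$, which is constant on each block. We have $W+\mathbb EU\ge(B+k)/4$, where now $B\sim\mathrm{Bin}(H-k,1/2)$. Treating $k\ge H/2$ and $k<H/2$ separately gives $\mathbb E[1/(B+k)]\le4/H$. Hence $\mathbb E\,w^{-2}\le C/\theta_{\max}^2$, and

$$
\sum_td(\theta_t,w_t)\le\sum_t\frac{|\theta_t^2-w_t^2|}{w_t^2}\le\frac{CT\sigma^2\sqrt k}{\theta_{\max}^2}.
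$$

Between consecutive blocks exactly one bit turns on, so $w$ increases by at most $\sigma^2/w$. The last value of $w$ is its largest, so its total variation is at most twice its total increase. This is at most $2(T/2^k)\sigma^2\,\mathbb E\,w^{-1}\le CT\sigma^2/\theta_{\max}^2$.

For the lower bound, take any $w\in[\theta_{\min},\theta_{\max}]^T$. Fix a block, let $\omega$ be the first value of $w$ in it, and let $K_0$ be the part of the objective internal to the block. Since $2^k\le\theta_{\max}$, the triangle inequality gives

$$
\theta_{\max}K_0\ge\sum_{t\in\text{block}}|\theta_t-\omega|\ge\sum_{t\in\text{block}}\frac{|\theta_t^2-\omega^2|}{2\theta_{\max}}\ge\frac{2^k\sigma^2\,\mathbb E|U-\mathbb EU|}{2\theta_{\max}}.
$$

The last step uses that $\mathbb EU$ is a median of $U$. Summing over blocks finishes the proof. □

**Corollary 8.** *Let $A$ satisfy Assumption 1, and let $T=2^H$ be sufficiently large.*

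*(a) If $\eta=T^{-1/2}$ and $\sigma^2=T/H$, then $S_T(A)=O(\sqrt T)$ against padded DP-MWU, while $S_T(A)\asymp T/\sqrt H$ against unpadded DP-MWU.*

*(b) Let $\sigma\le T/H^2$ and $R^\star=\sqrt T+(T\sigma^2)^{1/3}H^{1/6}$. For the unpadded profile, $\inf_\eta\mathcal E(\theta)\asymp R^\star$. If the uniform strategy is not min-max for the learner, then also*

$$
\inf_{0<\eta\le1}S_T(A)\asymp R^\star .
$$

*Proof.* Part (a) follows from (1) and Proposition 7, since $\theta_{\max}\asymp\sqrt T$.

For (b), note that $\sigma\sqrt H=o(R^\star)$, $R^\star=o(T)$ and $\log R^\star\asymp H$. The choice $\eta=1/R^\star$ gives $\mathcal E(\theta)\le CR^\star$, and Theorem 2 bounds the surplus.

Conversely, $\mathcal E(\theta)\ge cR^\star$ is immediate if $\theta_{\max}\ge R^\star$ or $\theta_{\max}<2$. Between these values, the last two terms in Proposition 7 decrease with $\theta_{\max}$, and their sum has order $R^\star$ at $\theta_{\max}=R^\star$. So $\mathcal E(\theta)\ge cR^\star$ for every $\eta$.

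Theorem 6 now gives $S_T(A)\ge cR^\star$ whenever $\theta_{\max}\le c_2R^\star$, for a small constant $c_2$. Otherwise $1/\eta\ge c_2R^\star/2$. By hypothesis, some row earns strictly more than $\mathrm{Val}(A)$ against the uniform strategy. The vector $P_\theta(0)$ is uniform, so (3) shows that $\mathbb Ey_t$ is within $C\eta t$ of uniform. For a small constant $c_3$, playing that row for $\lfloor c_3R^\star\rfloor$ rounds and $x^\star$ afterwards earns surplus at least $cR^\star$. □

**Remark 4.** *For the $\epsilon$-private Laplace tree, $R^\star\asymp\sqrt T+T^{1/3}\epsilon^{-2/3}H^{5/6}$. Part (a) corresponds to $\epsilon\asymp H^{3/2}/\sqrt T$, where the padded learner still has non-private regret order. For constant $\epsilon$, the extra surplus against tuned DP-MWU is of lower order. Proposition 10 shows that this fails for the Euclidean learner.*

### 3.4 Other Regularizers

We now show that no regularizer handles a given profile substantially better than negative entropy. Two fixed games suffice.

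For $j\in\{1,2\}$, let $A^{(j)}$ have the $2m$ rows $\pm(e_i-\mathbb 1\{i=j\}\mathbf 1)$, $i\in[m]$. Both games have value zero and satisfy Assumption 1. Choice maps ignore shifts by multiples of $\mathbf 1$. So in $A^{(j)}$ the optimizer effectively chooses any score increment $g$ with $\|g\|_1\le1$, and earns $\langle g,e_j-y_t\rangle$.

**Theorem 9.** *Fix any regularizer $h$, step size $\eta>0$ and profile, and let $v_{\max}=\max_tv_t$. Let $S=\max_{j=1,2}S_T(A^{(j)})$ be the surplus against this learner. There is $R\ge1$ such that the temperatures $\theta_t=\sqrt{R^2+v_t}$ satisfy*

$$
\mathcal E(\theta)\le C\big(S+\sqrt{v_{\max}}+1\big),
$$

*where $C$ depends only on $m$. Hence DP-MWU with step size $1/R$ and the same noise concedes $O(S+\sqrt{v_{\max}}+1)$ in every game with $m$ columns. For the unpadded tree in the setting of Corollary 8(b), every regularizer and step size have $S\ge cR^\star$.*

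*Proof.* The last two sentences follow from the displayed bound, Theorem 2 and Corollary 8(b).

Set $R=C_1(S+\sqrt{v_{\max}}+1)$ for a large constant $C_1=C_1(m)$, so that $\theta_t\in[R,2R]$. We must show that $\mathcal E(\theta)\le CR$. Since $\mathcal E(\theta)\le2R+2T$, we may assume $T>R$. Write $Q(L)=Q_h(\eta L)$.

We first show that the learner responds to scores of size $R$. In $A^{(1)}$, play $g=e_1$ for $\lceil10S\rceil+1\le R/2$ rounds and $g=0$ afterwards. The surplus is at most $S$, so one of these initial rounds has $\mathbb E\,Q_1(L_t+Z_t)\ge0.9$. For large $C_1$, we have $\mathbb P(\|Z_t\|_2>R/2)\le0.1$. Hence $Q_1\ge0.8$ somewhere in the ball of radius $R$. Playing $g=-e_1$ in $A^{(2)}$ shows in the same way that $Q_1\le0.2$ somewhere in that ball.

Let $\mathcal C$ be the class of convex functions $\Psi:\mathbb R^m\to\mathbb R$ with the following properties:

- $\Psi(0)=0$, and all subgradients of $\Psi$ lie in $\Delta_m$;
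- at some point of the closed unit ball, a subgradient has first coordinate at least $0.8$;
- at some point of that ball, a subgradient has first coordinate at most $0.2$.

By the Arzelà–Ascoli theorem and the closedness of subgradient inequalities, $\mathcal C$ is compact under locally uniform convergence. Since $Q_h$ is the gradient of the convex conjugate of $h$, the map $\zeta\mapsto Q(R\zeta)$ is the gradient of a member of $\mathcal C$.

For $\Psi\in\mathcal C$ and $G\sim\mathcal N(0,I_m)$, put

$$
F(\zeta)=\mathbb E\,\partial_1\Psi(\zeta+G)=\mathbb E\,[G_1\Psi(\zeta+G)].
$$

This function is real-analytic and takes values in $[0,1]$. Its derivatives of order at most three are bounded by a constant depending on $m$. They depend continuously on $\Psi$, uniformly on the unit ball.

The derivative $\partial_1F$ is the Gaussian smoothing of the nonnegative measure $\partial_{11}\Psi$. If that measure vanished, $\Psi$ would be affine on every line parallel to $e_1$. Because $\Psi$ is Lipschitz, all these lines would have the same slope, contrary to the definition of $\mathcal C$. Thus $\partial_1F>0$ everywhere.

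In particular, $F$ is bounded and nonconstant, so it is not harmonic, by Liouville's theorem. By analyticity, $\operatorname{tr}\nabla^2F$ does not vanish identically on the unit ball. Compactness now gives $c_1=c_1(m)>0$, independent of $C_1$, such that for every $\Psi\in\mathcal C$ some point $\zeta_0$ of the unit ball satisfies

$$
\partial_1F(\zeta_0)\ge c_1,\qquad|\operatorname{tr}\nabla^2F(\zeta_0)|\ge c_1 .
$$

Apply this to our learner, and let $\varsigma=-\operatorname{sign}\operatorname{tr}\nabla^2F(\zeta_0)$. With $Z$ having independent coordinates of law $\mathcal D_{\theta^2-R^2}$, define

$$
f_\theta(z)=-\varsigma\,\mathbb E\,F\Big(\zeta_0+\frac{\varsigma ze_1+Z}R\Big).
$$

This function is decreasing in $z$. The increments in Lemma 1(a) satisfy $\mathbb E|\xi|^3\le3\sqrt{v_{\max}}\,\mathbb E\xi^2$, by Cauchy–Schwarz. Taylor's theorem therefore gives, for $\theta\le\theta'$,

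$$
f_{\theta'}(z)-f_\theta(z)\ge\frac{\theta'^2-\theta^2}{2R^2}\Big(c_1-C\,\frac{|z|+\sqrt{v_{\max}}}R\Big),
$$

$$
-f_\theta'(z)\ge\frac1R\Big(c_1-C\,\frac{|z|+\sqrt{v_{\max}}}R\Big).
$$

Choose $b$ small and $C_1$ large, depending only on $m$. Then the expression in parentheses is at least $c_1/2$ for $|z|\le2bR$, and (P1)–(P3) hold. Let $(z_t)$ be the path from Proposition 4.

In $A^{(2)}$, the optimizer draws $G$ in advance and aims to keep the scores at $R(\zeta_0+G)+\varsigma z_te_1$. Following this path from the first round would earn $\sum_tu_tf_{\theta_t}(z_t)$ in expectation.

To join the path, he first moves to $R(\zeta_0+G)$, which takes $\lceil R\|\zeta_0+G\|_1\rceil$ rounds. After $s$ further rounds he uses $z_t$ clipped to $[-s,s]$. He is on the path once $s\ge2R$. The expected number of rounds before this happens is $O(R)$, and each costs at most $2$. Hence $S\ge c\,\mathcal E(\theta)-CR$, as required. □

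## 4 Examples

We give two explicit strategies. Both use only the parity of the round, and both face the ordinary unpadded tree ($\alpha_i=1$). When $t$ is odd, round $t+1$ has exactly one more noise term than round $t$.

The first example is rock-paper-scissors against DP-MWU, with $\eta=T^{-1/2}$ and $\sigma^2=T/H$. Take $x'=(2/3,0,1/3)$ and $x''=(0,2/3,1/3)$. Every action is a best response to their midpoint, so the expected reward of a move $u_t$ is exactly $u_tf_{\theta_t}(z_t)$.

Alternating from the first round, as in Su [2026], earns only $O(\eta T)=O(\sqrt T)$. Indeed, $f_\theta(0)=0$ at every temperature, and $|f_\theta'|\le C\eta$.

Suppose instead that the optimizer first plays $x'$ for $z=2\lfloor\sqrt T/4\rfloor$ rounds, and then alternates $x'',x'$. By monotonicity and (P2), each pair earns

$$
f_{\theta_{t+1}}(z-1)-f_{\theta_t}(z)\ge c_0\,\frac{z(\theta_{t+1}-\theta_t)}{\theta_t^2}\ge c\,\eta^2\sigma^2=\frac cH .
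$$

An opening of about $\sqrt T/2$ rounds thus raises the surplus of alternation to $\Omega(T/\log T)$. The optimal strategy gains a further factor of $\sqrt{\log T}$.

The second example is the Euclidean learner. Her choice map has a kink where an action's probability reaches zero, and the optimizer alternates near that kink.

**Proposition 10.** *Let $m=2$, $h(y)=\frac12\|y\|_2^2$ and $\sigma\le T/H^2$, with $T$ sufficiently large. For every $\eta>0$, the learner who uses the ordinary unpadded tree concedes*

$$
S_T(A^{(2)})\ge c\sqrt{T\sigma}\,H^{-1/4}.
$$

*For the $\epsilon$-private Laplace tree, this is $\Omega(\sqrt{T/\epsilon}\,H^{1/4})$.*

*Proof.* Let $z=L_1-L_2$ and $\beta=\sigma\sqrt H$. In a round with $k$ noise terms, the difference $W_k$ of the two noise coordinates has law $\mathcal D_{2k\sigma^2}$, and

$$
\mathbb E\,y_1=p_k(z):=\frac\eta2\,\mathbb E\big[(W_k+z+1/\eta)_+-(W_k+z-1/\eta)_+\big].
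$$

The move $g=ue_1$ earns $-u\,p_k(z)$, so lowering $z$ never loses. Since $p_k\ge1/8$ on $[-1/(2\eta),0]$, descending through that interval shows

$$
S_T(A^{(2)})\ge\tfrac18\min\{T,1/(2\eta)\}. \tag{8}
$$

Next, for $k<H$,

$$
\mathbb E(W_{k+1}-s)_+-\mathbb E(W_k-s)_+=\sigma^2r_k(s),
$$

where $r_k$ is an average of densities of laws $\mathcal D_v$ with $0<v\le2\beta^2$. For Gaussian noise this follows from the heat equation. For Laplace noise, apply twice the identity $p-\delta_0=(\sigma^2/2)p''$ for the node density $p$. Thus $r_k$ is symmetric and unimodal, with variance at most $2\beta^2$. In particular, $r_k(0)\ge1/(5\beta)$, and $r_k(s)\le1/(2s)$ for $s>0$.

The optimizer descends to $z=-1/\eta-s$ for some $s\ge0$. From the next odd round on, he plays $u=1$ in odd rounds and $u=-1$ in even rounds. Each pair earns

$$
p_{k+1}(z+1)-p_k(z)\ge p_{k+1}(z)-p_k(z)=\frac{\eta\sigma^2}2\big(r_k(s)-r_k(s+2/\eta)\big). \tag{9}
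$$

If $1/\eta>T/2$, then (8) suffices. If $5\beta\le1/\eta\le T/2$, take $s=0$. Then (9) is at least $c\eta\sigma^2/\beta$, so $S_T(A^{(2)})\ge c\eta T\sigma/\sqrt H$. The geometric mean of this bound and (8) is the claimed bound.

In the remaining case, $\delta:=2/\eta<10\beta$. Draw $s$ uniformly from $[0,40\beta]$. By Chebyshev's inequality, $\int_0^{10\beta}r_k\ge0.49$. Since $r_k$ is nonincreasing on $[0,\infty)$,

$$
\int_0^{40\beta}\big(r_k(s)-r_k(s+\delta)\big)ds=\int_0^\delta r_k-\int_{40\beta}^{40\beta+\delta}r_k\ge\frac{0.049\,\delta}\beta-\frac\delta{80\beta}\ge\frac\delta{40\beta}.
$$

So (9) has mean at least $1/(1600H)$. The descent takes $O(\beta+1)=o(T)$ rounds. The surplus is therefore at least $cT/H\ge c\sqrt{T\sigma}\,H^{-1/4}$. □

## 5 Future Directions

Our constants depend on the game, and Theorem 9 uses a compactness argument. It would be useful to know the sharp dependence on the number of actions.

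The lower bound (1) requires Assumption 1. When that assumption fails, the optimizer may have to sacrifice payoff to keep several of the learner's actions in contention. We do not know when an oscillating schedule repays this cost.

Finally, private counters are usually ranked by their mean or maximum variance. Corollary 8 shows that a counter can be at least as accurate in every round and still produce a far more exploitable learner. Whether a quantity like $\mathcal K$ also governs DP-FTRL on nonlinear losses remains open.
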